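# The Number of Modes of Multivariate k-Nearest Neighbor Density Estimates

Claude

*Autonomous unpublished manuscript*

The strict local maxima of a k-nearest neighbor density estimate in $\mathbb R^p$ are counted on a compact set where the density, assumed bounded, is positive and twice continuously differentiable. The weight function is continuous, piecewise smooth, centered and suitably decaying, and $k/\log n\to\infty$, $k/n\to0$. When $k/n^{4/(p+4)}\to\infty$, a nondegenerate critical point of the density with Hessian $H$ produces $\{|Q|^p/(p!\,|\det H|)+o_P(1)\}k^p$ maxima, where $Q$ is the coefficient in the Mack–Rosenblatt bias formula. If $Q\ne0$, these maxima fill an ellipsoid. Limit laws are also obtained for the smaller orders of $k$. If $p\ge2$ and there is such a point with $Q\neq0$, then for every admissible sequence $k$ the modes outnumber the observations with probability tending to one.

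*Key words and phrases:* Density estimates, k-nearest neighbor, number of modes, bias, random simplex.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is an i.i.d. sample from a density $f$ on $\mathbb R^p$, and let

$$F(x,r)=\frac1{nr^p}\sum_{j=1}^n w\Big(\frac{x-X_j}{r}\Big)$$

be the kernel estimate with weight function $w$ and bandwidth $r$. If $R(x)$ is the $k$th smallest of the distances $\|x-X_j\|$, the nearest neighbor estimate is

$$f_n(x)=F(x,R(x)).\tag{1}$$

The estimate goes back to [7] for the uniform weight and to [11] for more general weights. Mack and Rosenblatt [8] showed that its leading smoothing bias is a multiple of

$$Q(x)=\int u^{T}H(x)u\;w(u)\,du,\tag{2}$$

where $H(x)$ is the Hessian of $f$. They also found that, after optimal tuning, the nearest neighbor and kernel estimates have the same mean square error to first order. We ask whether they also have the same shape. How many modes does (1) have, and do the false ones disappear as $k$ increases? The answer is again governed by (2), and when $Q\neq0$ increasing $k$ eventually creates modes.

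For kernel estimates the question is classical. With the Gaussian kernel on the line, the expected number of modes in a fixed interval stays bounded at bandwidths of order $n^{-1/5}$, and tends to the true number at larger orders [9, 10]. Higher dimensions, the tails and other kernels are treated in [6], [4] and [5], respectively. With the uniform weight, $f_n$ is essentially a decreasing function of $R$. The critical points of $R$ are classified, and counted in expectation for a homogeneous Poisson process, in [3, 12]. Procedures that recover the true modes from that estimate are given in [1]. The papers [3, 12] are the closest to ours, and we borrow their use of circumscribed spheres. For a general weight, $f_n$ is no longer a function of the neighbor distances at one rank, and we know of no earlier count of its modes.

The following assumptions are in force throughout.

**(A1)** $f$ is bounded, and it is positive and $C^2$ in a neighborhood of a compact set $K$ with nonempty interior.

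**(A2)** $\int w=1$ and $\int u\,w(u)\,du=0$. There are $C^2$ functions $w_-,w_+$ on $\mathbb R^p$ with $w=w_-$ for $\|u\|\le1$ and $w=w_+$ for $\|u\|\ge1$. The function $w_+$ and its first two derivatives are $O(\|u\|^{-p-5})$ at infinity.

**(A3)** $k/\log n\to\infty$ and $k/n\to0$.

Thus $w$ is continuous. The Gaussian, Epanechnikov and biweight functions are allowed, and $w$ may change sign.

A *mode* is a strict local maximum of $f_n$, and $N_n(D)$ is the number of modes in a set $D$. With $c$ the volume of the unit ball, put

$$h(x)=\Big(\frac{k}{ncf(x)}\Big)^{1/p},\qquad s(x)=\Big(\frac{f(x)}{nh(x)^{p+2}}\Big)^{1/2}.$$

Let $u_0,\dots,u_p$ be independent with the uniform distribution $\Sigma$ on the unit sphere. Let $S$ be the open simplex that they span and $\Delta$ its volume. We shall see that

$$\psi(v)=\frac{p!\,p^p}{p+1}\,E\big[\Delta\,1(v\in S)\big]\tag{3}$$

is a probability density on the unit ball.

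In the first two theorems, $f$ has exactly one critical point $x_0$ in $K$, this point is interior to $K$, and $H=H(x_0)$ is nonsingular. It may be a maximum, a minimum or a saddle. We write $Q=Q(x_0)$.

**THEOREM 1.** *If $k/n^{4/(p+4)}\to\infty$, then*

$$\frac{N_n(K)}{k^p}\to\frac{|Q|^p}{p!\,|\det H|}\quad\text{in probability.}\tag{4}$$

*Suppose also that $Q\ne0$, and rescale the modes in $K$ by $z=(x-x_0)/h(x_0)$. Then, in probability, the set of rescaled modes converges in the Hausdorff metric to the ellipsoid $\{\|Hz\|\le|Q|\}$, and their empirical distribution converges weakly to the law with density $|\det H|\,|Q|^{-p}\psi(Hz/Q)$.*

For smaller $k$ the sampling noise enters. Define

$$\Lambda(u)=\big(\nabla w(u),\,-pw(u)-u\cdot\nabla w(u)\big)\in\mathbb R^p\times\mathbb R,$$

using $w_+$ on the unit sphere. Let $Z(z)=(Z_1(z),Z_2(z))=\int\Lambda(z-y)\,dW(y)$, where $W$ is Gaussian white noise. Integration by parts shows that $Z_2(z)$ has variance $\nu^2=\int(u\cdot\nabla w)^2$. Let $\xi$ be a standard normal variable, and put

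$$\tau_n=s(x_0)/h(x_0)=\text{const}\cdot\big(n^{4/(p+4)}/k\big)^{(p+4)/2p}.$$

Part (i) of the next theorem concerns the order of $k$ that minimizes the mean square error.

**THEOREM 2.** (i) *If $\tau_n\to\tau\in(0,\infty)$, then*

$$\frac{N_n(K)}{k^p}\to\frac1{p!}\int_{\mathbb R^p}\psi\Big(\frac{Hz+\tau Z_1(z)}{Q+\tau Z_2(z)}\Big)dz\quad\text{in distribution.}\tag{5}$$

*The limit is almost surely positive and has mean $E|Q+\tau\nu\xi|^p/(p!\,|\det H|)$.*

(ii) *If $\tau_n\to\infty$ and $k/n^{2/(p+2)}\to\infty$, then*

$$\frac{N_n(K)}{(k\tau_n)^p}\to\frac{\nu^p\,E|\xi|^p}{p!\,|\det H|}\quad\text{in probability.}\tag{6}$$

In the remaining range no assumption on the critical points is needed.

**THEOREM 3.** *Let the boundary of $K$ have measure zero, and let $k/n^{2/(p+2)}$ tend to a finite limit, possibly zero. Put $\vartheta(x)=\lim 1/s(x)$. Then, in probability,*

$$\frac{N_n(K)}{nk^{p-1}}\to\frac c{p!}\int_K f(x)\,E\,\psi\Big(\frac{\vartheta(x)\nabla f(x)+Z_1(0)}{Z_2(0)}\Big)dx>0.\tag{7}$$

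**THEOREM 4.** *If $w$ is a polynomial on the unit ball and zero outside it, then the expectations of the left sides of (4)–(7) converge to those of the right sides.*

**COROLLARY.** *Suppose that $f$ has a nondegenerate critical point in the interior of $K$ at which $Q\ne0$. Let $k$ be any sequence satisfying* (A3). *If $p\ge2$, then $N_n(K)/n\to\infty$ in probability. If $p=1$, then $n^{4/5}/N_n(K)$ is bounded in probability.*

For $w\ge0$ the condition $Q\neq0$ holds at every nondegenerate maximum of $f$. Examples and limitations are discussed in §4.

## 2. Preliminary Remarks

Constants $C$ do not depend on $n$, and all estimates are uniform in a fixed compact neighborhood of $K$ where (A1) holds. Put $b=(k/n)^{1/p}$, so that $h(x)\asymp b$ and $s(x)\asymp k^{-1/2}b^{-1}$. An event is *negligible* if its probability is $O(n^{-a})$ for every $a$.

Almost surely no $p+1$ observations lie on a hyperplane and no $p+2$ lie on a sphere. The function $R$ is 1-Lipschitz. The expected number of observations within distance $(1\pm\epsilon)h(x)$ of $x$ is $k(1\pm\epsilon)^p(1+O(b))$. Take $\epsilon=(k^{-1}\log n)^{1/4}+b^{1/2}$ and apply Chernoff's inequality on a net of polynomial size. Outside a negligible event this gives

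$$\sup_x|R(x)/h(x)-1|\le2\epsilon\to0.\tag{8}$$

We write $\Omega_n$ for an event on which these properties hold. Further negligible events will be removed from it.

Let

$$G(x,r)=\frac1{nr^{p+1}}\sum_j\Lambda\Big(\frac{x-X_j}r\Big),$$

which is the gradient of $F$ in $(x,r)$ almost everywhere. Vectors in $\mathbb R^p\times\mathbb R$ are written $(A,B)$.

Let $I(x)=\{i:\|x-X_i\|=R(x)\}$, and put $u_i=(x-X_i)/R(x)$ for $i\in I(x)$. Define the *rank* $\ell$ of $x$ by requiring that exactly $k-\ell$ observations be at distance less than $R(x)$. Then $1\le\ell\le|I(x)|\le p+1$. Call $x$ a *vertex* if $|I(x)|=p+1$. For affinely independent $u=(u_0,\dots,u_p)$ and $g\in\mathbb R^{p+1}$, define $\gamma_i=\gamma_i(g,u)$ by

$$g=\sum_i\gamma_i\,(-u_i,1).\tag{9}$$

Part (b) of the first lemma extends the convex hull criterion for critical points of $R$ in [12].

**LEMMA 1.** *Write $G(x,R(x))=(A,B)$ and $\delta=C_w/(nR(x)^{p+1})$, where $C_w$ is a suitable constant depending only on $w$.*

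(a) *At a mode, $\|A\|\le|B|+2(p+1)\delta$.*

(b) *Let $x$ be a vertex at which the coefficients $\gamma_i$ of $(A,B)$ all satisfy $|\gamma_i|>\delta$. Then $x$ is a mode if and only if either $\ell=1$ and all $\gamma_i>0$, or $\ell=p+1$ and all $\gamma_i<0$.*

*Proof.* The one-sided derivative $R'(e)$ of $R$ at $x$ in direction $e$ is the $\ell$th smallest of the numbers $u_i\cdot e$, $i\in I(x)$. Put $\kappa(u)=-u\cdot\nabla(w_--w_+)(u)$, and let $C_w$ be the maximum of $|\kappa|$ on the unit sphere. Since $w_--w_+$ vanishes on that sphere, $f_n(x+e)-f_n(x)$ equals

$$A\cdot e+BR'(e)+\frac1{nR(x)^{p+1}}\sum_{i\in I(x)}\kappa(u_i)\big(R'(e)-u_i\cdot e\big)_+\tag{10}$$

up to $O(\|e\|^2)$. Taking $e$ in the direction of $A$ gives (a).

At a vertex, (10) equals $\sum_i(\gamma_i+\epsilon_i)(R'(e)-u_i\cdot e)$ with $|\epsilon_i|\le\delta$. By affine independence, the vector $(u_i\cdot e)_i$ can be prescribed arbitrarily up to an additive constant, and it is constant only if $e=0$.

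Make coordinate $i$ larger than a common value of the others. This shows that a mode with $\ell\le p$ must have $\gamma_i>0$. Making it smaller shows that a mode with $\ell\ge2$ must have $\gamma_i<0$. This proves necessity. In each of the two stated cases, (10) is continuous, positively homogeneous and negative for $e\ne0$, which proves sufficiency. ∎

On $\Omega_n$ we have $\delta=O(k^{-1/2}s(x))$.

We next record some properties of $\psi$. The quantity $p!\Delta$ is the absolute determinant of the independent rows $(1,u_i)$, whose second moment matrix has determinant $p^{-p}$. Hence $E(p!\Delta)^2=(p+1)!\,p^{-p}$, and so $\int\psi=1$. The function $\psi$ is bounded, even, positive in the open unit ball and zero elsewhere.

If $\|A\|\ne|B|$, then all the $\gamma_i$ in (9) are nonzero for almost every $u$ with $\Delta>0$. For $p=1$ this holds because they are $(B\pm A)/2$. For $p\ge2$ it holds because a proper linear subspace contains $(-u_i,1)$ with probability zero. The $\gamma_i$ have a common strict sign exactly when $B\ne0$ and $-A/B\in S$. We put

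$$\Psi(A,B)=\psi(A/B),\qquad\Psi(A,0)=0.$$

By dominated convergence, $\Psi$ is continuous off the cone $\|A\|=|B|$.

We also need the following fact:

$$\text{the vectors }\partial_e\Lambda(a),\quad\|a\|\ne1,\ \|e\|=1,\quad\text{span }\mathbb R^{p+1}.\tag{11}$$

Otherwise, for some $(\alpha,\beta)\ne0$, the function $(\alpha,\beta)\cdot\Lambda=\operatorname{div}\{(\alpha-\beta u)w\}$ is locally constant off the sphere. It decays at infinity and has integral zero, so it vanishes almost everywhere. The Lipschitz function $w$ is then constant along lines if $\beta=0$, and homogeneous of degree $-p$ about $\alpha/\beta$ if $\beta\ne0$. Both force $w=0$. In particular, $Z(0)$ has a nonsingular covariance matrix.

For $h=h(x)$ define

$$Z_{n,x}(z,\rho)=(G-EG)(x+hz,h\rho)/s(x).$$

**LEMMA 2.** (a) *$EG(x,r)=(\nabla f(x),\,rQ(x))+o(r)$ as $r\to0$.*

(b) *Let $\Pi$ be a compact box in $\mathbb R^p\times(0,\infty)$. Every moment of $\sup_\Pi\|Z_{n,x}\|$ is bounded. For any $x_n\in K$, the process $Z_{n,x_n}$ differs uniformly on $\Pi$ by $o_P(1)$ from a continuous process that converges weakly in $C(\Pi)$. At $\rho=1$ the limit is $Z$.*

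(c) *If $\|x_n-x_n'\|/b\to\infty$, then $Z_{n,x_n}(0,1)$ and $Z_{n,x'_n}(0,1)$ are asymptotically independent.*

*Proof.* Split $f$ into a compactly supported $C^2$ function and a function vanishing near $K$. The second part contributes $O(r^3)$ to $EG$. For the first, differentiate $\int w(u)f(x-ru)\,du$ in $(x,r)$ and expand $\nabla f$ to first order. This gives (a).

Put $Y_j=(X_j-x)/h$ and $\Lambda_{z,\rho}(y)=\rho^{-p-1}\Lambda((z-y)/\rho)$. Then

$$Z_{n,x}(z,\rho)=(c/k)^{1/2}\sum_j\{\Lambda_{z,\rho}(Y_j)-E\Lambda_{z,\rho}(Y_j)\},$$

and $n$ times the density of $Y_j$ is $(k/c)f(x+hy)/f(x)\le Ck$. Lindeberg's theorem gives Gaussian finite-dimensional limits with covariances $\int\Lambda_{z,\rho}\Lambda_{z',\rho'}^T$. It also gives (c), since the cross covariance there tends to zero.

If $(z,\rho)$ moves by at most $\eta$ within $\Pi$, then $\Lambda_{z,\rho}(y)$ changes by at most

$$C\eta(1+\|y\|)^{-p-3}+C\,1\big(\big|\|z-y\|-\rho\big|\le2\eta\big).$$

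For $q\ge1$ the $q$th moment of this bound at $y=Y_j$ is $O(k\eta/n)$. By Rosenthal's inequality, increments of $Z_{n,x}$ over a distance $\eta\ge1/k$ therefore have $L^q$ norm $O(\eta^{1/2})$. Likewise the oscillation over a cube of side $1/k$ has $L^q$ norm $O(k^{-1/2})$.

Take $q>2(p+1)$ and interpolate $Z_{n,x}$ multilinearly on a grid of mesh $1/k$. The interpolant satisfies Kolmogorov's moment criterion uniformly in $n$ and $x$. Its uniform distance from $Z_{n,x}$ has $L^q$ norm $O(k^{(p+1)/q-1/2})$. This proves (b). ∎

**LEMMA 3.** *Divide a cube of side $O(b)$ into $k^p$ congruent small cubes. For a small cube with center $x$, let $M$ be the number of indices that belong to $I(y)$ for some $y$ in it. Then for every $q$,*

$$E\big[M^q;\ h(x)/2\le R(x)\le2h(x)\big]\le C_q.$$

*The small cube contains at most $M^{p+1}$ vertices. The part of it where $|I(y)|=p+1-d$ has $d$-dimensional measure at most $CM^{p+1}(b/k)^d$.*

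*Proof.* Every index counted by $M$ satisfies $\big|\|x-X_i\|-R(x)\big|\le Cb/k$. We use the conditional distribution found in [8, §2]. Given $R(x)=r$, the $k-1$ inner and $n-k$ outer observations are independent, with densities proportional to $f$ inside and outside the ball of radius $r$. For $r\asymp b$, the number in the shell is thus one plus two binomial variables with bounded means.

The other assertions hold because the points equidistant from $p+1-d$ given observations form a $d$-dimensional flat. ∎

There are at most $n^{p+1}$ vertices altogether. By (8) and Lemma 3, $k^{-p}$ times the number of vertices in a cube of side $O(b)$ therefore has bounded moments of every order.

## 3. Proofs of the Theorems

The theorems rest on three propositions. The first is a law of large numbers for the vertices.

Fix a closed cube $D_0$, a rank $\ell$ and points $x_n\in K$, and let $h=h(x_n)$. Give mass $k^{-p}$ to each vertex $x=x_n+hz$ of rank $\ell$ with $z\in D_0$. Divide this mass equally among the points $(z,u)$ corresponding to the orderings of its directions $u_i$. Call the resulting measure $\mu_n^\ell$.

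**PROPOSITION 1.** *In probability, $\mu_n^\ell$ converges weakly to*

$$d\mu=\frac{p^p}{p+1}\,\Delta(u)\,dz\,d\Sigma(u_0)\cdots d\Sigma(u_p).$$

A *cell* is a cube of side at most $b$ that meets $K$.

**PROPOSITION 2.** *The event $\Omega_n$ can be chosen so that, for every cell, the number $N'$ of modes in it that are not vertices satisfies $E[N';\Omega_n]\le Ck^{p-1/2}$.*

**PROPOSITION 3.** *Under the hypotheses of any of Theorems 1–3, uniformly over cells $D$,*

$$E\Big[\Big|N_n(D)-\frac{k^p}{p!}\int_D\Psi\big(G(x,h(x))\big)\frac{dx}{h(x)^p}\Big|;\ \Omega_n\Big]=o(k^p).\tag{12}$$

*Proof of Proposition 1.* Let $0\le\phi\le1$ be continuous and let $V=\mu_n^\ell(\phi)$. Let $\lambda$ denote $n$ times the probability of the ball with center $x$ and radius $R(x)$. Let $V_L$ be the part of $V$ coming from vertices with $|\lambda-k|\le Lk^{1/2}$.

At a fixed point $x$, $\lambda/n$ is a uniform order statistic, so $E(\lambda-k)^2\le k+1$. On $\Omega_n$, $\lambda$ varies by $O(1)$ over a small cube. Lemma 3 and the inequalities of Chebyshev and Schwarz give

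$$\limsup_n E(V-V_L)\le C/L.\tag{13}$$

The spherical Blaschke–Petkantschin formula [13, Theorem 7.3.1] states that, under the substitution $y_i=x-ru_i$,

$$dy_0\cdots dy_p=p!\,(pc)^{p+1}r^{p^2-1}\Delta(u)\,dx\,dr\prod_i d\Sigma(u_i).$$

Replace $r$ by $\lambda=nP(\|X_1-x\|<r)$. In the range $|\lambda-k|\le Lk^{1/2}$ we have $r\sim h$ and $d\lambda/dr\sim pk/h$. Hence, uniformly,

$$\binom n{p+1}\prod_i f(y_i)\,dy_i=(1+o(1))\,k^p\,d\mu(z,u)\,d\lambda.\tag{14}$$

The center $x$ is a vertex of rank $\ell$ exactly when $k-\ell$ of the other observations fall in the ball. The local limit theorem for the binomial distribution gives

$$EV_L\to\mu(\phi)\,P(|\xi|\le L).\tag{15}$$

Now $V_L^2$ is a sum over pairs of vertices. Call a pair *exceptional* if $\|z-z'\|<\epsilon$, or if its two vertices have a defining observation in common. On $\Omega_n$, for large $n$, the point $z'$ of an exceptional pair lies within $\epsilon$ of $z$ or of one of the unit spheres centered at the points $z-u_i$. Given the first vertex, this confines the second to at most $C\epsilon k^p$ small cubes. By the Schwarz inequality, the number of exceptional pairs is at most

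$$\Big(\sum M^{p+1}\Big)\Big(C\epsilon k^p\sum M^{2p+2}\Big)^{1/2}\le C\epsilon^{1/2}k^p\sum M^{2p+2},$$

where the sums are over the small cubes. These pairs contribute at most $C\epsilon^{1/2}+o(1)$ to $EV_L^2$.

For the other pairs apply (14) twice. We need the probability that the remaining $n-2p-2$ observations put prescribed numbers, both $k+O(1)$, in the two balls. Each ball has a part of probability at least $k/(C_\epsilon n)$ outside the other. The joint characteristic function of the two counts is therefore bounded in modulus by $\exp(-k\|\theta\|^2/C_\epsilon)$ on $[-\pi,\pi]^2$. Fourier inversion, the central limit theorem and dominated convergence show that the probability is

$$k^{-1}\Big\{\varphi_\varrho\Big(\frac{k-\lambda}{k^{1/2}},\frac{k-\lambda'}{k^{1/2}}\Big)+o(1)\Big\}$$

uniformly. Here $\varphi_\varrho$ is the standard bivariate normal density with correlation $\varrho$, and $\varrho$ is the proportion of overlap of the unit balls centered at $z$ and $z'$. The integral of this expression over the permitted $(\lambda,\lambda')$ is at most $1+o(1)$.

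Letting $\epsilon\to0$, we obtain $\limsup EV_L^2\le\mu(\phi)^2$. With (15) this gives

$$\limsup_n E(V_L-\mu(\phi))^2\le2\mu(\phi)^2P(|\xi|>L).$$

Let $L\to\infty$ and use (13). ∎

*Proof of Proposition 2.* We derive a bound of Kac–Rice type by slightly moving observations that do not affect $R$.

By (11) and continuity, choose distinct points $a_0,\dots,a_p$ off the unit sphere and unit vectors $e_0,\dots,e_p$ such that the $\partial_{e_i}\Lambda(a_i)$ are linearly independent. Let $U_i$ be the ball of radius $\beta$ about $-a_i$. Fix $\beta<1/4$ so small that the $U_i$ are disjoint and the following hold for $\|z\|\le\beta$ and $|\rho-1|\le\beta$.

(i) The sphere with center $z$ and radius $\rho$ misses the closure of every $U_i$.

(ii) If, for each $i$, $v_i$ is any average of the vectors $\rho^{-p-2}(\partial_{e_i}\Lambda)((z-y)/\rho)$ over $y\in U_i$, then the matrix $(v_0,\dots,v_p)$ and its inverse have norm at most $C$.

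Choose nonzero smooth functions $0\le\phi_i\le1$ with compact support in $U_i$.

Fix $x$, put $h=h(x)$, and rescale. The sample becomes $Y_j=(X_j-x)/h$, with density $q$. Put $\rho(z)=R(x+hz)/h$. The estimate becomes a constant multiple of

$$\Phi(z)=\sum_j\rho(z)^{-p}w\big((z-Y_j)/\rho(z)\big).$$

Let $N'(Y)$ count the modes with $\|z\|<\beta$ and $|I(z)|\le p$. Let $\mathcal E_a$ be the set of samples for which

$$\sup_{\|z\|\le\beta}|\rho(z)-1|\le\beta,\qquad\min_i\sum_j\phi_i(Y_j)\ge k/a,\qquad\sum_j(1+\|Y_j\|)^{-p-3}\le ak.$$

For a large fixed $a$, the complement of $\mathcal E_a$ is negligible by (8) and Chernoff's inequality. There is a family of $O(n/k)$ balls of radius $\beta h(x)$ such that each cell is covered by a bounded number of them. We require the corresponding events $\mathcal E_a$ to hold on $\Omega_n$. It then suffices to prove $E[N';\mathcal E_a]\le Ck^{p-1/2}$.

For $\theta\in[0,1]^{p+1}$ define

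$$T_\theta y=y+k^{-1/2}\sum_i\theta_i\phi_i(y)e_i.$$

For large $k$ this is a diffeomorphism that preserves each $U_i$ and fixes all other points. Apply it to every observation. By (i), if either $Y$ or $T_\theta Y$ satisfies the first condition in $\mathcal E_a$, then both have the same $\rho(z)$ and $I(z)$ for $\|z\|\le\beta$. Also, for large $k$, $T_\theta Y\in\mathcal E_a$ implies $Y\in\mathcal E_{2a}$, since the two sums change by $O(k^{1/2})$.

Changing variables and averaging over $\theta$ gives

$$E[N';\mathcal E_a]\le E\Big[\sup_\theta\mathcal L_\theta\int N'(T_\theta Y)\,d\theta;\ \mathcal E_{2a}\Big],\qquad\mathcal L_\theta=\prod_j\frac{q(T_\theta Y_j)\det T_\theta'(Y_j)}{q(Y_j)}.\tag{16}$$

The first two derivatives of $\log q$ are bounded on the $U_i$. Hence, on $\mathcal E_{2a}$,

$$\log\mathcal L_\theta=k^{-1/2}\sum_i\theta_i\sum_j\zeta_i(Y_j)+O(1),\qquad\zeta_i=\partial_{e_i}(q\phi_i)/q.$$

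Each $\zeta_i(Y_j)$ is bounded, has mean zero, and is nonzero with probability $O(k/n)$. For any fixed real $t$, therefore,

$$E\exp\Big\{tk^{-1/2}\sum_j\zeta_i(Y_j)\Big\}\le(1+C_t/n)^n\le e^{C_t}.$$

By Hölder's inequality, $E[\sup_\theta\mathcal L_\theta^2;\mathcal E_{2a}]\le C$.

Now fix $Y\in\mathcal E_{2a}$ in general position and an index set $I$ of size $p+1-d$, where $1\le d\le p$. The face

$$\mathcal F_I=\{z:\|z\|<\beta,\ I(z)=I\}$$

is a relatively open subset of a $d$-dimensional flat. On it $\rho(z)=\|z-Y_i\|$ for $i\in I$. The function $\Phi_\theta$ computed from $T_\theta Y$ is $C^2$ along the face, with second derivatives at most $Ck$ by the third condition in $\mathcal E_{2a}$. Its derivative in a direction $e$ of the flat is

$$\Xi_z(\theta)\cdot(e,\partial_e\rho(z)),\qquad\text{where}\quad\Xi_z(\theta)=\sum_j\Lambda_{z,\rho(z)}(T_\theta Y_j).$$

We have

$$\Xi_z(\theta)-\Xi_z(\theta')=-\sum_i(\theta_i-\theta_i')\Big(k^{-1/2}\sum_j\phi_i(Y_j)\Big)v_i$$

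with $v_i$ as in (ii). Thus $k^{-1/2}\Xi_z$ is bi-Lipschitz in $\theta$, with uniform constants. If the gradient of $\Phi_\theta$ along the face has length at most $\epsilon$ at $z$, then $\Xi_z(\theta)$ lies within $\epsilon$ of a subspace of codimension $d$ that does not depend on $\theta$. The set of such $\theta$ has measure at most $C(\epsilon k^{-1/2})^d$.

Tile the flat by cubes of side $\eta$, and keep those contained in $\mathcal F_I$. If one of them contains a mode, the gradient at its center has length at most $Ck\eta$. This happens for a set of $\theta$ of measure at most $Ck^{d/2}\eta^d$. The number of modes in $\mathcal F_I$ is at most the lower limit, as $\eta\to0$, of the number of these cubes that contain a mode. Fatou's lemma yields

$$\int N'(T_\theta Y)\,d\theta\le C\sum_{d=1}^pk^{d/2}\sum_{|I|=p+1-d}\operatorname{vol}_d(\mathcal F_I).$$

By Lemma 3, the inner sum has $L^2$ norm $O(k^{p-d})$ on $\mathcal E_{2a}$. The Schwarz inequality bounds (16) by $C\sum_{d\ge1}k^{p-d/2}$. ∎

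*Proof of Proposition 3.* By Proposition 2 we need count only vertices. Their number divided by $k^p$ has bounded second moment, and the integral in (12) is bounded. It is therefore enough to prove convergence in probability along a subsequence of an arbitrary sequence of cells $D_n$.

Choose $x_n\in D_n\cap K$, and put $h=h(x_n)$, $s=s(x_n)$ and $t=\|\nabla f(x_n)\|+h+s$. We may assume that $x_n\to x_*$, that the cubes $(D_n-x_n)/h$ converge to a cube $D_*$ inside a fixed $D_0$, and that

$$(\nabla f(x_n),h,s)/t\to(\alpha,\eta,\sigma),\qquad\|\alpha\|+\eta+\sigma=1.$$

Take either $r=R(x_n+hz)$ or $r=h(x_n+hz)$. By (8) and Lemma 2, the two processes $G(x_n+hz,r)/t$ are uniformly within $o_P(1)$ of a single continuous process, which converges weakly to

$$g(z)=\big(\alpha+\eta H(x_*)z,\ \eta Q(x_*)\big)+\sigma Z(z).$$

By Skorokhod's representation theorem we may treat these convergences, and those of Proposition 1, as almost sure.

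Almost surely, $g(z)$ lies off the cone $\|A\|=|B|$ for almost every $z$. If $\sigma>0$, this holds because $g(z)$ has a density. If $\sigma=\eta=0$, then $g=(\alpha,0)$ with $\|\alpha\|=1$. The case $\eta>0$ cannot occur under Theorem 3, where $h/s\to0$. Under Theorems 1 and 2 it forces $x_*=x_0$, and the claim follows because $H$ is nonsingular.

Consequently the functions $\gamma_i(g(z),u)$ are continuous and nonzero on an open set of full $\mu$-measure. Also $\delta/t\to0$. By weak convergence, the vertices to which Lemma 1(b) does not apply number $o(k^p)$. The number of the other vertices that are modes, divided by $k^p$, tends to

$$\mu\{z\in D_*,\ \text{all }\gamma_i>0\}+\mu\{z\in D_*,\ \text{all }\gamma_i<0\}=\frac1{p!}\int_{D_*}\Psi(g(z))\,dz.$$

The two terms come from ranks $1$ and $p+1$. By bounded convergence, the integral in (12) tends to $\int_{D_*}\Psi(g(z))\,dz$. ∎

*Proof of Theorems 1 and 2.* Put $h=h(x_0)$, $s=s(x_0)$ and $t=h+s$. Then $t\to0$. Let $D$ be a cell and $x\in D\cap K$. If $D$ contains a mode and $\Omega_n$ holds, then Lemmas 1(a) and 2(a) give, for a fixed box $\Pi$,

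$$\|x-x_0\|\le C\|\nabla f(x)\|\le C\Big\{h+s\Big(1+\sup_\Pi\|Z_{n,x}\|\Big)\Big\}.\tag{17}$$

For every $q$, this has probability at most $C_q(t/\|x-x_0\|)^q$.

We use this bound twice, on a grid of cells of side $b$. First, $k$ exceeds a power of $n$, so outside a negligible event no mode in $K$ is farther than $k^{1/(4p)}t$ from $x_0$. We require this on $\Omega_n$. By Proposition 2, the expected number on $\Omega_n$ of modes in $K$ that are not vertices is then $O(k^{p-1/4}(t/h)^p)$.

Second, take $q=2p+2$ and use the Schwarz inequality in each cell. The expected number on $\Omega_n$ of vertex modes in $K$ outside $x_0+t[-L,L]^p$ is at most

$$Ck^p\sum_{\text{cells}}\big(t/\|x-x_0\|\big)^{p+1}\le Ck^p(t/h)^p/L.$$

The cube $x_0+t[-L,L]^p$ is a union of $O((Lt/h)^p)$ cells, and $t/h=1+\tau_n$. Proposition 3 now gives

$$\frac{p!\,N_n(K)}{k^p(1+\tau_n)^p}=\int_{[-L,L]^p}\Psi\big(G(x_0+ty,h(x_0+ty))\big)dy+\epsilon_{n,L},\qquad\limsup_nE[|\epsilon_{n,L}|;\Omega_n]\le\frac CL.\tag{18}$$

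In each case below we let $n\to\infty$ and then $L\to\infty$. We also use the identity

$$\int_{\mathbb R^p}\Psi(Hy+A,B)\,dy=|B|^p/|\det H|,\tag{19}$$

which follows from $\int\psi=1$.

*The case $\tau_n\to0$.* By Lemma 2, the argument of $\Psi$ in (18), divided by $t$, tends in probability to $(Hy,Q)$, uniformly on compact sets. Now (18) and (19) give (4). Applying Proposition 3 to smaller cubes gives the limiting empirical distribution.

The limiting density is positive inside the ellipsoid, so the rescaled modes become dense there. Lemma 1(a) excludes modes with $\|z\|\le L$ and $\|Hz\|>|Q|+\epsilon$, with probability tending to one. For $\|z\|>L$, with $L$ large and fixed, the term $Ch$ in (17) can be absorbed on the left. The probability that any such cell contains a mode is then at most $C\tau_n^{p+1}\sum(h/\|x-x_0\|)^{p+1}+o(1)$, which tends to zero. This proves Theorem 1.

*The case $\tau_n\to\infty$.* The argument of $\Psi$, divided by $t$, converges in distribution to $(Hy,0)+Z(0)$. By Lemma 2(c), its values at distinct $y$ are asymptotically independent. Since $\Psi$ is bounded and almost everywhere continuous, the integral in (18) has variance tending to zero, and its mean converges. As $L\to\infty$ the limiting mean tends to $E|Z_2(0)|^p/|\det H|$, by (19). This gives (6).

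*The case $\tau_n\to\tau\in(0,\infty)$.* Substitute $z=(1+\tau_n)y$. Lemma 2(b) and the continuous mapping theorem give (5). Stationarity of $Z$ and (19) give the mean of the limit.

It remains to prove positivity. Put $g(z)=(Hz,Q)+\tau Z(z)$. It suffices to show that $g$ almost surely takes a value in the open cone $\mathcal C=\{\|A\|<|B|\}$. By stationarity, the moment bounds and the Borel–Cantelli lemma, $Z(z)=o(\|z\|)$ almost surely. Brouwer's theorem, applied to $-\tau H^{-1}Z_1$ on a large ball, gives a point at which the first component of $g$ vanishes. At that point either $g\in\mathcal C$ or $g=0$.

Fix $z_0$ and write $Z(z)=\tilde Z(z)+J(z)Z(z_0)$, with $\tilde Z$ independent of $Z(z_0)$. The matrix $J(z)$ is continuous and equals the identity at $z_0$, so it is invertible on a closed ball $U$ about $z_0$. Condition on $\tilde Z$. Let $\mathcal S$ be the closed set of values of $Z(z_0)$ for which $g$ has a zero in $U$ but takes no value in $\mathcal C$ on $U$.

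If $\theta\in\mathcal S$ and $z$ is such a zero, then the open cone $\theta+J(z)^{-1}\mathcal C$ misses $\mathcal S$. So $\mathcal S$ contains no point of Lebesgue density one, and it has measure zero. Since $Z(z_0)$ has a density and countably many such balls cover $\mathbb R^p$, positivity follows. ∎

*Proof of Theorem 3.* Apply Proposition 3 to the $O(n/k)$ cells of a grid of side $b$. Only $o(n/k)$ of them meet the boundary of $K$. Since $k^ph(x)^{-p}=cnk^{p-1}f(x)$, the difference

$$\frac{N_n(K)}{nk^{p-1}}-\frac c{p!}\int_Kf(x)\,\Psi\big(G(x,h(x))\big)dx\tag{20}$$

tends to zero in mean on $\Omega_n$. By Lemma 2, $G(x,h(x))/s(x)$ converges in distribution to $(\vartheta(x)\nabla f(x),0)+Z(0)$, with asymptotic independence at distinct points. The integral term therefore converges in mean square to the right side of (7). That limit is positive because $Z(0)$ has a positive density. ∎

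*Proof of Theorem 4.* The integrals in (18) and (20) are bounded for fixed $L$. So, for every $w$ satisfying (A2), the expectations restricted to $\Omega_n$ converge. It remains to bound $N_n(\mathbb R^p)$ almost surely by a power of $n$.

Let $x$ be a mode. Let $I=I(x)$, and let $I_-$ index the observations at distance less than $R(x)$. Then $(x,R(x))$ is a strict local maximum of the rational function

$$r^{-p}\sum_{j\in I_-}w_-\big((y-X_j)/r\big)\quad\text{on}\quad\{(y,r):r>0,\ \|y-X_i\|^2=r^2\ \text{for }i\in I\}.$$

The degrees involved do not depend on $n$. The strict local maxima of such a function form a countable member of a fixed semialgebraic family. Countable semialgebraic sets are finite, and the finite members of a semialgebraic family have bounded cardinality [14, Chaps. 2 and 3]. Finally, balls form a Vapnik–Chervonenkis class, so only polynomially many pairs $(I,I_-)$ occur. ∎

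*Proof of the Corollary.* Replace $K$ by a small cube about the critical point. Every subsequence has a further subsequence covered by one of Theorems 1–3. Along it, $N_n(K)$ has in probability the exact order $nk^{p-1}$ under Theorem 3, and otherwise the exact order

$$k^p(1+\tau_n)^p\asymp k^p+n^2k^{p/2-2}.$$

The last expression is at least $n^{4/3}$ if $p\ge2$, and at least $n^{4/5}$ if $p=1$. ∎

## 4. Comparison with Kernel Estimates

In a small fixed neighborhood of a nondegenerate critical point with $Q\ne0$, the number of modes has the following orders.

| Range of $k$ | Order of the number of modes |
|---|---|
| $\log n\ll k\lesssim n^{2/(p+2)}$ | $nk^{p-1}$ |
| $n^{2/(p+2)}\ll k\ll n^{4/(p+4)}$ | $n^2k^{p/2-2}$ |
| $n^{4/(p+4)}\lesssim k\ll n$ | $k^p$ |

Take $p=1$ and the Gaussian weight, and tune both estimates so that their mean square errors agree as in [8]. The kernel estimate then has a bounded expected number of modes [9]. The nearest neighbor estimate has of the order of $n^{4/5}$, and no other admissible choice of $k$ lowers this order.

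The last row is caused by the bias. The kernel bias $\frac12r^2Q$ has derivative $rQ$ in the bandwidth. The gradient of $R$ has length one, and its direction jumps. Substituting $r=R(x)$ therefore adds to the gradient of the estimate a vector of length about $h|Q|$ with a rapidly changing direction. This vector outweighs $\nabla f$ precisely in the ellipsoid of Theorem 1. Smoothness of $w$ does not remove the effect. A weight with vanishing second moments does reduce the count in Theorem 1 to $o_P(k^p)$.

For $p=1$ the density cancels from (4), and each nondegenerate critical point gives about $k\,|\int u^2w(u)\,du|$ modes. This is $k/5$ for the Epanechnikov weight and $k$ for the standard Gaussian weight. For a spherically symmetric $w\ge0$ and a nondegenerate maximum of $f$ in any dimension, the inequality of the arithmetic and geometric means gives

$$\frac{|Q|^p}{|\det H|}\ge\Big(\int\|u\|^2w(u)\,du\Big)^p,$$

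with equality when $H$ is a multiple of the identity. For the standard bivariate normal density and the Epanechnikov weight, the count is asymptotic to $k^2/18$.

The constant $1/p!$ can be checked against an exact result. Replace $F(x,r)$ by $\|x\|^2-r^2$, for which the analogue of $|Q|^p/|\det H|$ is one. The criterion of Lemma 1(b) then selects the simplices that contain the origin and whose circumscribed spheres enclose $k-p-1$ points. By the covering theorem of Edelsbrunner, Garber and Saghafian [2], a generic locally finite set meeting every half-space has exactly $\binom{k-1}{p}\sim k^p/p!$ such simplices.

The theorems count every strict local maximum, however shallow, so they do not conflict with the success of pruning methods such as those of [1]. They do not cover discontinuous weight functions, or regions that move into the tail as $n$ grows.
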